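\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\soft}{\operatorname{soft}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\pslab}{p_{\mathrm{slab}}}
\newcommand{\tH}{t_{\mathrm{H}}}
\newcommand{\tG}{t_{\mathrm{G}}}

\title{Sticking at Every Scale: A Hamiltonian Sticky Sampler Competitive with All Unit-Speed Samplers under Log-Concave Likelihoods}
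\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sticky samplers explore a spike-and-slab posterior along continuous paths that pause at zero.
A recent latent space construction turns any dynamics into such a sampler, which raises the question of which one to use.
We compare one simple choice against all unit-speed alternatives at once.
It follows exact Hamiltonian zig-zag dynamics, refreshes momenta and latent positions at each iteration, and draws its travel times from a truncated Cauchy law.
Assume a standard normal slab, a smooth log-concave likelihood of bounded curvature, $d$ predictors with prior inclusion probability $\pslab\le 1/2$, and models of size at most $k$.
Suppose that some stationary process with coordinate speeds at most one, Markov or not, decorrelates by time $t_*$.
We prove that our sampler's relaxation time is then at most $(1+t_*)^2\log^2(1+\kappa)$ times a polynomial in $k$ and $d\pslab$, where $\kappa$ is the condition number.
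For fixed $d$, the factor $(1+t_*)^2$ improves to $1+t_*$.
We also bound the sampler's asymptotic variances in terms of those of the collapsed Gibbs sampler.
On a three-predictor regression with sample size $n$, it estimates every inclusion probability with asymptotic variance $O(\log^2 n)$.
The worst such variance is at least of order $\sqrt n/\log n$ for the original and latent sticky zig-zags, and at least of order $(n/\log n)^{1/4}$ for our sampler if its travel times have a single scale.
\end{abstract}

\noindent\textbf{Keywords:} spike and slab, Bayesian variable selection, Hamiltonian Monte Carlo, piecewise-deterministic Markov process, relaxation time.

\section{Introduction}

Bayesian variable selection is most directly expressed through a spike-and-slab prior, under which each coefficient is exactly zero with positive probability \citep{mitchell1988}.
The posterior then lives on a union of coordinate subspaces, one for each model, and a sampler must move both within and between them.
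When the coefficients can be integrated out, a collapsed Gibbs sampler can work on the models alone.
Sticky samplers need no such integrals.
They follow a continuous path, which enters a smaller model when a coordinate hits zero and leaves it after a delay \citep{bierkens2023,chevallier2023,shiba2026}.

\citet{chin2025} recently represented this delay as the crossing of an interval, which they call a latent universe.
Any dynamics designed for continuous densities thereby becomes a sticky sampler.
In their experiments, a Hamiltonian version gains on the Markovian ones as the predictors become more correlated.
Their variance theorem, on the other hand, compares the two Markovian versions on product targets.
The freedom they uncover leaves a design question open.
With every dynamics and every shape of universe to choose from, how much can be lost by committing to a single algorithm?

In this article, we bound this loss for log-concave likelihoods of bounded curvature with a strongly log-concave slab.
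Our algorithm is the exactly simulated Hamiltonian sticky zig-zag with two specific choices: the latent positions are refreshed along with the momenta, and the travel times follow a truncated Cauchy law.
The competitor may be any stationary process that moves at the same speed, even one built with full knowledge of the posterior.
Theorem~\ref{thm:universal} shows that such a competitor gains at most a square root, up to factors polynomial in the model size and logarithmic in the condition number.
With a fixed number of predictors, it gains at most the logarithmic factor, apart from an additive term of the size of the slab's scale.
Sample size and collinearity thus enter the comparison only through a logarithm.

We complement this with two more concrete results.
Theorem~\ref{thm:gibbs} bounds the asymptotic variance of every statistic through that of the collapsed Gibbs sampler.
It involves one further geometric constant, which stays bounded for linear regression with an autoregressive Gram matrix of any correlation.
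Theorem~\ref{thm:example} gives a regression on which both Markovian sticky samplers lose a power of the sample size, as does our own algorithm when its travel times have a single scale.

The closest theory concerns continuous targets.
Hypocoercivity gives explicit rates for the zig-zag process and randomized Hamiltonian Monte Carlo \citep{andrieu2021,lu2022}.
On log-concave densities, the latter is an optimal lift of the Langevin diffusion \citep{eberle2024}; see \citet{mitra2026} and \citet{bourabee2026} for recent mixing time bounds.
These results do not cover the latent density, which is in general not log-concave and has kinks of the wrong sign at the edges of the universe.
\citet{eberle2025} obtain rates for a one-dimensional process with sticky endpoints.
For spike-and-slab posteriors, \citet{bierkens2023} prove ergodicity of the sticky zig-zag and discuss its mixing heuristically.
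Polynomial guarantees for other algorithms rest on assumptions about the design \citep{yang2016,kumar2026}, whereas our comparison holds for every design.
We know of no published non-asymptotic bound for a Hamiltonian sticky sampler.

\section{Sticking at every scale}

\subsection{Spike-and-slab posteriors and their latent dynamics}

For $x\in\R^d$, let $S(x)=\{i:x_i\ne0\}$ be its model.
We fix $1\le k\le d$ and allow the models in $\cM=\{S:|S|\le k\}$, so that $k=d$ imposes no restriction.
The target is
\begin{equation}\label{eq:target}
\pi(\mathrm{d}x)\propto e^{-U(x)}\,\ind\{S(x)\in\cM\}\prod_{i=1}^d\{\mathrm{d}x_i+w\,\delta_0(\mathrm{d}x_i)\}.
\end{equation}
Here $e^{-U}$ is the likelihood times the slab densities, and $w=(1-\pslab)/\{\pslab\,\pi_{\mathrm{slab}}(0)\}$.
Let $\R^S$ denote the subspace spanned by the coordinates in $S$.
Throughout, $U$ is smooth and its restriction to each $\R^S$, $S\in\cM$, satisfies
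\begin{equation}\label{eq:assumption}
\nabla^2U\succeq \ell^{-2}I,\qquad \partial_i^2U\le L\quad(i\in S).
\end{equation}
We call $\kappa=L\ell^2$ the condition number.
With a Gaussian slab of standard deviation $\ell$, the assumption holds for linear and logistic regression under any design and response.

We use the construction of \citet{chin2025}.
Write $\soft_\epsilon(z)=\sign(z)(|z|-\epsilon)_+$ and set $x_i=\soft_{w/2}(\tilde x_i)$.
The interval $[-w/2,w/2]$ is the latent universe, and the density proportional to $e^{-U(x)}\ind\{S(x)\in\cM\}$ for $\tilde x$ induces the law $\pi$ for $x$.
With independent standard Laplace momenta, the Hamiltonian zig-zag dynamics \citep{nishimura2024} on this density are
\begin{equation}\label{eq:dynamics}
\frac{\mathrm{d}\tilde x_i}{\mathrm{d}t}=\sign(p_i),\qquad
\frac{\mathrm{d}p_i}{\mathrm{d}t}=-\partial_iU(x)\,\ind\{x_i\neq0\}.
\end{equation}
A coordinate \emph{sticks} when it enters the universe and is \emph{released} when it leaves.
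If it reaches an edge while $k$ other coordinates are nonzero, its momentum is reversed instead, as at a hard wall.

\subsection{From a single travel time to a Cauchy law}\label{sec:sampler}

Collinear predictors create long ridges, along which momentum should be kept.
A well-determined coefficient instead creates a narrow well.
A released coordinate crosses this well and returns to zero unless its momentum is refreshed on the way.
This is the tension behind the turnover of reaction rates described by \citet{kramers1940}.
We resolve it by devoting a comparable share of the simulated time to every dyadic scale.
Set
\begin{equation}\label{eq:scales}
b=\min\Big\{\ell,\frac{w}{dk}\Big\},\qquad
a=\min\Big\{b,\frac1{\sqrt{kL}}\Big\},\qquad
J=\log\Big(1+\frac{b^2}{a^2}\Big),\qquad
\Lambda=\frac{\ell}{b}.
\end{equation}
From the current state $x$, one iteration of our sampler proceeds as follows.
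\begin{enumerate}
\item Draw all momenta afresh. For each $i$ with $x_i=0$, draw $\tilde x_i$ uniformly from the universe.
\item Draw a travel time $T$ from the density proportional to $(a^2+t^2)^{-1}$ on $[0,b]$.
\item Follow \eqref{eq:dynamics} for time $T$ and return the resulting $x$.
\end{enumerate}
The position refreshment in Step 1 appears in \citet{chin2025}, where it connects the latent and original sticky samplers.
Randomizing a tuning parameter is also a familiar source of robustness \citep{bourabee2017,grazzi2026}.
What matters here is the $t^{-2}$ decay of the density.

We have $\log2\le J\le\log(1+k\kappa)$.
For a Gaussian slab of standard deviation $\ell$ and $\pslab\le1/2$, we also have $\Lambda\le\max\{1,kd\pslab\}$.

The chain is reversible with respect to $\pi$, and we measure its efficiency in travel time.
Let $X_t$ be the position, in the original space, of the flow \eqref{eq:dynamics} run in stationarity.
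The Dirichlet form per unit travel time and the relaxation time are
\begin{equation}\label{eq:dirichlet}
\cE(f)=\frac{\E\{f(X_T)-f(X_0)\}^2}{2\,\E T},\qquad
\tH=\sup_f\frac{\var_\pi(f)}{\cE(f)}.
\end{equation}
Thus $\tH$ is $\E T$ divided by the spectral gap.
Similarly, $\sigma_{\mathrm H}^2(f)$ denotes $\E T$ times the asymptotic variance of the chain's average of $f$.
By the spectral theorem,
\begin{equation}\label{eq:variational}
\sigma_{\mathrm H}^2(f)=2\sup_g\frac{\cov_\pi(f,g)^2}{\cE(g)}-\E T\,\var_\pi(f).
\end{equation}
In stationarity, a unit of travel time contains on average at most $k\sqrt L/2$ velocity flips of nonzero coordinates, exactly as many as for the Markovian zig-zag.
It also contains at most $2d/w$ visits to the edges of the universe and $O(1/a)$ iterations.

\subsection{Competing with every unit-speed sampler}

Call a stationary process $(X_t')$ with marginal $\pi$ a \emph{unit-speed sampler} if each of its coordinates is a $1$-Lipschitz function of $t$.
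We require neither reversibility nor the Markov property, and we place no condition on how the process sticks.
For $k=d$, the class contains the trajectories of the original, latent and Hamiltonian sticky zig-zags, under any valid refreshment scheme and any width of universe.

Say that $X'$ \emph{decorrelates by time $t$} if every bounded Lipschitz function $g$ satisfies
\[
\cov\{g(X'_0),g(X'_u)\}\le\tfrac12\var_\pi(g)
\]
at some lag $u\le t$, which may depend on $g$.
This is a weak requirement.
It holds whenever a run of length $t$ is worth two independent draws for estimating the mean of each such $g$.
Let $t_*$ be the infimum of these times over all unit-speed samplers.
The proof of our main result is in Appendix~\ref{app:universal}.

\begin{theorem}\label{thm:universal}
Assume \eqref{eq:assumption} and set $\tau=b+\sqrt k\,t_*$.
There is a universal constant $C$ such that the sampler of Section~\ref{sec:sampler} satisfies
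\[
\tH\le C\,k^2J^2\,\tau\,\min\Big\{\frac{\tau}{b},\ \Lambda^2|\cM|\Big\}.
\]
\end{theorem}

For a standard normal slab, a log-concave likelihood and $\pslab\le1/2$, we may take $\ell=1$.
The two bounds then give
\[
\tH\le C\,k^3(1+kd\pslab)\log^2(1+k\kappa)\,(1+t_*)^2,
\qquad
\tH\le C_d\log^2(1+\kappa)\,(1+t_*),
\]
where $C_d$ depends only on $d$.
The square recalls Cheeger's inequality \citep{lawler1988} and the limit on what lifting can achieve \citep{chen1999}.
The difference lies in the unit of time.
A typical iteration travels only for a time of order $a$, which shrinks as the sample size grows, yet the theorem has $b$ in the denominator.

The main proof idea is that a function with small $\cE(f)$ must be close to a smooth function within each model, at every scale between $a$ and $b$.
Without spikes, this follows from log-concavity.
The obstacle is that a trajectory along a ridge may cross the same coordinate hyperplane a very large number of times, and the sticky dynamics stops at each crossing.
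We erase the loops between returns to a hyperplane and charge them to the smaller model that lives on it.
At most $k$ pieces remain, however ill-conditioned the posterior is.
Thresholding the resulting multiscale expansion turns a slowly mixing function into a cut of small boundary, which no unit-speed sampler can cross quickly.

\subsection{Connecting the Hamiltonian sticky and collapsed Gibbs samplers}

We next compare with a benchmark that does not move continuously.
Let $m(S)$ be the posterior probability of model $S$, let $\pi_S$ be the posterior given that model, and set $\bar f(S)=\pi_S(f)$.
The collapsed Gibbs sampler picks one of the $d$ inclusion indicators uniformly and redraws it from its conditional law under $m$.
Denote its relaxation time and asymptotic variance, both counted in steps, by $\tG$ and $\sigma^2_{\mathrm G}$.

A continuous path can change one coefficient only by carrying the others along with it.
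To quantify this, let $\pi_{S,i}^t$ be the law $\pi_S$ conditioned on $x_i=t$.
Let $B\ge1$ be such that, for all $i\in S\in\cM$, $t\in\R$ and $h\in C_c^\infty(\R^S)$,
\begin{equation}\label{eq:B}
\Big|\frac{\mathrm d}{\mathrm dt}\,\pi_{S,i}^t(h)\Big|\le B\,\big\{\pi_{S,i}^t(|\nabla h|^2)\big\}^{1/2}.
\end{equation}
One can always take $B=\sqrt{1+\kappa}$, but much smaller values can suffice.
For linear regression with a Gaussian slab and a Gram matrix proportional to a block autoregressive correlation matrix, $B=\sqrt2$ works for every correlation in $[0,1)$ and every sample size (Appendix~\ref{app:B}).
This is the population version of the design simulated by \citet{chin2025}.

\begin{theorem}\label{thm:gibbs}
Assume \eqref{eq:assumption} and \eqref{eq:B}, and set $\Gamma=k^2BJ(J+\Lambda)$.
There is a universal constant $C$ such that, for every $f\in L^2(\pi)$,
\[
\sigma^2_{\mathrm H}(f)\le C\Big\{\Gamma\,\frac wd\,\sigma_{\mathrm G}^2(\bar f)+kJ\Lambda\ell\,\var_\pi(f-\bar f)\Big\},
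\qquad
\tH\le C\Big\{\Gamma\,\frac wd\,\tG+kJ\Lambda\ell\Big\}.
\]
\end{theorem}

For inclusion probabilities and other functions of the model, the second term of the variance bound vanishes.
A travel time of $w/d$, in which at most one coordinate is released on average, then does the work of one collapsed Gibbs step up to a factor of order $\Gamma$.
The Hamiltonian sampler achieves this without evaluating any marginal likelihood.
The proof is in Appendix~\ref{app:gibbs}.

\section{Case study: a duplicated predictor}

We now show on a small example that both the momentum and the range of travel times are needed.

\subsection{Model specification}

Take $d=k=3$, a standard normal slab and $\pslab=1/2$, so that $w=\sqrt{2\pi}$.
With $\zeta_n=\sqrt{(\log n)/n}$, let
\begin{equation}\label{eq:example}
U(x)=\frac n2(x_1+x_2-2)^2+\frac12(x_1-1)^2+\frac12(x_2-1)^2+\frac n2(x_3-\zeta_n)^2 .
\end{equation}
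After subtracting $|x|^2/2$, this is a convex quadratic in $x_1+x_2$ plus a convex quadratic in $x_3$.
It therefore describes a linear regression in which the first two predictors coincide and the third is orthogonal to them, with $n$ in the role of the sample size.
The third coefficient is a borderline signal, with inclusion probability exactly $1/2$.

\subsection{Sampler setup and evaluation metric}

Besides the Hamiltonian sampler, we consider the two Markovian sticky zig-zags.
Both flip the velocity $v_i$ of a nonzero coordinate at rate $\{v_i\partial_iU(x)\}_+$.
The original sampler sticks for an exponential time with mean $w$ \citep{bierkens2023}, and the latent sampler sticks for time exactly $w$ \citep{chin2025}.
For these two, we set $\sigma^2(f)=\liminf_{t\to\infty}t^{-1}\var\int_0^tf(X_u)\dd u$ in stationarity.
For the Hamiltonian sampler, $\sigma^2=\sigma^2_{\mathrm H}$.
Our metric is the largest asymptotic variance among the inclusion probabilities,
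\[
\sigma^2_{\max}=\max_{i}\sigma^2(\ind\{x_i\ne0\}).
\]

\subsection{Results}

\begin{theorem}\label{thm:example}
For the posterior \eqref{eq:example}, there are constants $c,C>0$ such that the following hold for all large $n$.
\begin{enumerate}
\item[(i)] The sampler of Section~\ref{sec:sampler} has $\tH\le C\log^2n$ and $\sigma^2_{\max}\le C\log^2n$.
\item[(ii)] If its travel time law is replaced by any law with $0<\E T<\infty$ and $\E T^2\le2(\E T)^2$, possibly depending on $n$, then $\sigma^2_{\max}\ge c\,(n/\log n)^{1/4}$.
\item[(iii)] The original and latent sticky zig-zags both have $\sigma^2_{\max}\ge c\sqrt n/\log n$.
\end{enumerate}
\end{theorem}

Part (ii) covers fixed, exponential and uniformly jittered travel times, however well they are tuned.
All of these samplers make on the order of $\sqrt n$ velocity flips per unit time, and the sampler in (i) makes $O(\sqrt n)$ iterations.
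The separations therefore persist when cost is counted in events.
The proof is in Appendix~\ref{app:example}.

\section{Discussion}

For posteriors satisfying \eqref{eq:assumption}, we have bounded what can be gained over one explicit Hamiltonian sticky sampler by any other choice of unit-speed dynamics or sticking mechanism.
The guarantee is relative, and a posterior that is hard for all such samplers remains hard for ours.
The practical suggestion is to spread travel times over a range of scales instead of tuning a single one.

Our upper bounds concern exactly simulated dynamics with Laplace momentum.
They do not cover Gaussian momentum or numerical integrators.
They also use the refreshment of latent positions.
The implementation of \citet{chin2025}, which retains the latent positions and momenta of stuck coordinates, enters Theorem~\ref{thm:universal} only as a competitor.
Samplers that jump or use unbounded speeds fall outside the class of competitors.
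Finally, we have not shown that the powers of $k$ and $J$, or the square in Theorem~\ref{thm:universal}, are the best possible.

\appendix

\section{Smooth approximation across scales}\label{app:scales}

This appendix proves Proposition~\ref{prop:multiscale}, on which both upper bounds rest.
We fix a Borel function $f\in L^2(\pi)$ and use $\lesssim$ for inequalities up to a universal constant.
Sums over $S$ range over $\cM$, and $S-i$ stands for $S\setminus\{i\}$.

\subsection{The sticky and free flows}

Let $\mu_S=m(S)\pi_S$, and let $\|\cdot\|_S$ be the norm of $L^2(\mu_S)$.
The measure $\mu_S$ has density $Z^{-1}w^{-|S|}e^{-U}$ on $\R^S$, with the same constant $Z$ for all $S$.
On the hyperplane $\{x_i=0\}$, this density equals $w^{-1}$ times the density of $\mu_{S-i}$.
Gradients of functions on $\R^S$ are taken in the coordinates of $S$.

We call \eqref{eq:dynamics} the \emph{sticky flow}.
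The \emph{free flow} of model $S$ is the Hamiltonian zig-zag flow for $U$ on $\R^S$, which passes through zero without stopping.
We denote its position by $Y_t$.
We write $\E_S$ for integration over initial positions with measure $\mu_S$ and independent Laplace momenta, so that $\E_S1=m(S)$.
A \emph{crossing} is a time at which a coordinate of $Y$ in $S$ vanishes.

Both flows are defined for almost every initial state, by the standard argument for billiards \citep[Chapter~6]{cornfeld1982}.
Indeed, finitely many hyperplanes cut phase space into cells in which the vector field is smooth, is divergence free and conserves $U(x)+\sum_i|p_i|$.
The incoming and outgoing fluxes at each wall agree, and the total stationary flux is finite.
The states leading to a tangency, or to two walls at once, form a null set.
Poincar\'e recurrence for the wall-to-wall map rules out an accumulation of events almost surely.
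Both flows preserve their stationary measures, and both are reversed in time by $p\mapsto-p$.

Since all speeds equal one, the intensity of passages through a coordinate wall is the stationary density on that wall.
We use this in the following form.
\begin{enumerate}
\item[(F1)] In the free flow of $S$, the times and positions of the crossings of $\{x_i=0\}$ have intensity $w^{-1}\dd u\,\mu_{S-i}(\mathrm dx)$, and they carry independent Laplace momenta.
\item[(F2)] In the sticky flow, the sticks $S\to S-i$ and the releases $S-i\to S$ each have this same intensity. They carry independent Laplace momenta and independent uniform latent positions for the coordinates outside $S$.
\end{enumerate}

Define
\[
D_t=\E\{f(X_t)-f(X_0)\}^2,\qquad
G_s=\frac1s\int_0^sD_t\dd t,\qquad
G_s^S=\frac1s\int_0^s\E_S\{f(Y_t)-f(Y_0)\}^2\dd t .
\]
By stationarity, $D_{3t}\le9D_t$ and hence $G_{3s}\le9G_s$.
Our choice of travel times gives
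\begin{equation}\label{eq:form}
\cE(f)=\frac1J\int_0^b\frac{D_t}{a^2+t^2}\dd t .
\end{equation}
We measure the smoothness of $f$ within model $S$ at scale $s$ by
\[
K_s^S=\inf_{h\in H^1(\mu_S)}\big\{\|f-h\|_S^2+s^2\|\nabla h\|_S^2\big\},\qquad K_s^\emptyset=0.
\]
Let $\cC_S$ be the set of sums of a constant and a function in $C_c^\infty(\R^S)$.
The infimum is attained up to a factor of two by some $h\in\cC_S$.
This follows from density if $K_s^S>0$, and otherwise $f$ is $\mu_S$-almost everywhere constant.
Adding a constant, we may also arrange that $\pi_S(h)=\bar f(S)$.
We call such an $h$ a \emph{near-minimizer}.

\subsection{Smoothing by the free flow}

The first lemma adapts to Laplace momentum the test function argument of hypocoercivity \citep{dolbeault2015,lu2022}.

\begin{lemma}\label{lem:free}
For all $S\in\cM$ and $s>0$, we have $K_s^S\lesssim G_s^S$.
\end{lemma}

\begin{proof}
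Let $A$ be the skew-adjoint generator of the free flow, and let $\nu$ be the spectral measure of $f$.
Then
\[
G_s^S=2\int\Big(1-\frac{\sin s\omega}{s\omega}\Big)\nu(\mathrm d\omega)\gtrsim\int\frac{s^2\omega^2}{1+s^2\omega^2}\,\nu(\mathrm d\omega).
\]
By the Cauchy--Schwarz inequality, every $\phi$ in the domain of $A$ satisfies
\begin{equation}\label{eq:dual}
s^4\langle f,A\phi\rangle^2\lesssim G_s^S\,\big(s^2\|\phi\|^2+s^4\|A\phi\|^2\big).
\end{equation}

Take $h\in C_c^\infty(\R^S)$ and $\phi=p\cdot\nabla h(x)$, so that $\|\phi\|^2=2\|\nabla h\|_S^2$.
With $v=\sign(p)$ and $\cL=-\Delta+\nabla U\cdot\nabla$,
\[
A\phi=-\cL h+\sum_i(|p_i|-1)\,\partial_i^2h+\sum_{i<j}v_iv_j(|p_i|+|p_j|)\,\partial_i\partial_jh .
\]
Given $x$, the terms in the two sums are centered and uncorrelated.
Their momentum factors have second moments $1$ and $6$, respectively.
Hence $\langle f,A\phi\rangle=-\langle f,\cL h\rangle$, and
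\[
\|A\phi\|^2\le\|\cL h\|_S^2+3\sum_{i,j}\|\partial_i\partial_jh\|_S^2\le4\|\cL h\|_S^2 .
\]
The last step is Bochner's identity together with the convexity of $U$.
Thus \eqref{eq:dual} gives
\[
s^4\langle f,\cL h\rangle^2\lesssim G_s^S\,\big(s^2\|\nabla h\|_S^2+s^4\|\cL h\|_S^2\big).
\]
This extends to the domain of $\cL$, for which $C_c^\infty$ is a core \citep[Section~3.2]{bakry2014}.
The function $h=(1+s^2\cL)^{-1}f$ is the minimizer for $K_s^S$.
For this $h$, both $s^2\langle f,\cL h\rangle$ and the last bracket equal $K_s^S$, which proves the lemma.
\end{proof}

\subsection{From the sticky flow to the free flow}

Let $u_1<\dots<u_N$ be the crossings of the free flow in $(0,s]$, and set $u_0=0$.
At a crossing, $f(Y_{u_l})$ is a value of $f$ on a smaller model.
Define
\begin{align*}
R_s^S&=\E_S\sum_{l=1}^N\{f(Y_{u_l})-f(Y_{u_{l-1}})\}^2
+\frac1s\int_0^s\E_S\big[\{f(Y_t)-f(Y_0)\}^2;\text{ no crossing in }[0,t]\big]\dd t,\\
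\Omega_s^S&=\E_S\max_{0\le l\le N}\{f(Y_{u_l})-f(Y_0)\}^2 .
\end{align*}
Each piece of path that appears in $R_s^S$ is also a piece of a sticky trajectory, which leads to the following bound.

\begin{lemma}\label{lem:pieces}
If $s\le w/(2d)$, then $\sum_SR_s^S\lesssim G_s$.
\end{lemma}

\begin{proof}
We first control the values of $f$ at the sticks and releases.
Fix a coordinate $i$ and a time $t\le s$.
By (F2), the state at a stick of $i$ has intensity at most $w^{-1}$ times the stationary law restricted to $\{x_i=0\}$, with $\tilde x_i$ moved to the entrance of the universe.
The path $X$ does not depend on $\tilde x_i$ until this coordinate reaches the far edge.
From the entrance, this takes time $w>t$.
From a uniform position, it takes longer than $t$ with probability $1-t/w\ge1/2$.
Summing over $i$, we obtain
\begin{equation}\label{eq:events}
\E\sum_{\text{sticks }u\in[0,2s]}\{f(X_{u+t})-f(X_u)\}^2\le 2s\,\frac{2d}{w}\,D_t\le 2D_t .
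\end{equation}
By time reversal, the same bound holds for the releases, with $X_{u-t}$ in place of $X_{u+t}$.

Let $W$ be the maximum of $|f(X_u)-f(X_0)|$ over all sticks and releases $u\in[0,2s]$, or zero if there are none.
For each such $u$, with the plus sign for a stick and the minus sign for a release,
\[
\{f(X_u)-f(X_0)\}^2\le\frac2s\int_0^s\{f(X_{u\pm t})-f(X_u)\}^2\dd t+\frac2s\int_{-s}^{3s}\{f(X_t)-f(X_0)\}^2\dd t .
\]
The second term does not depend on $u$.
We bound the maximum of the first term by its sum and apply \eqref{eq:events}.
This gives $\E W^2\le10G_s+6G_{3s}\lesssim G_s$.

Now start the sticky flow from a stationary state with model $S$.
Given $x$ and the momenta, the probability that no coordinate outside $S$ reaches an edge by time $s$ is at least $1-ds/w\ge1/2$.
On this event, $X$ and $Y$ agree until the first crossing or time $s$, whichever comes first.
Hence the integral terms of $\sum_SR_s^S$ total at most $2G_s$, and the terms with $l=1$ total at most $2\E W^2$.

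Each term with $l\ge2$ comes from a crossing in $[0,s]$ that is followed by another within time $s$.
By (F1) and (F2), crossings have the same intensity as releases into $S$.
After a release at time $u$, with conditional probability at least $1/2$ no coordinate outside $S$ reaches an edge by time $u+s$.
In that case, the sticky path follows the free path up to the next crossing, where it sticks.
Moreover, there is no further release in $(u,u+s]$, because a coordinate that sticks stays stuck for time at least $w$.
The interval $[0,s]$ contains at most one release with this last property, and its contribution is at most $(2W)^2$.
The terms with $l\ge2$ therefore total at most $8\E W^2$.
\end{proof}

To reassemble the pieces, we need a pointwise estimate that is free of the dimension.
Let $\mu$ be a finite measure on a Euclidean space with a smooth, positive, log-concave density, and let $h\in H^1(\mu)$.
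Then there is a function $M\ge0$ such that, for all $x,y$ outside a $\mu$-null set,
\begin{equation}\label{eq:lusin}
|h(x)-h(y)|\le|x-y|\,\{M(x)+M(y)\},\qquad \|M\|_{L^2(\mu)}\lesssim\|\nabla h\|_{L^2(\mu)} .
\end{equation}
This is the case of nonnegative curvature in \citet[Theorem~4.1]{ambrosio2018}.
The constant is universal, as seen from their Theorem~2.2 and Propositions~2.3 and~3.5 with $K=0$, $\alpha=3/2$ and $t=|x-y|^2$.

\begin{lemma}\label{lem:loops}
There is a universal $c_0\in(0,1/2]$ such that, for all $s\le c_0w/(dk)$,
\[
\sum_S\big(K_s^S+\Omega_s^S\big)\lesssim k\,G_s .
\]
\end{lemma}

\begin{proof}
On each model $S$, take a near-minimizer $h$ for $K_s^S$, set $e=|f-h|$, and take $M$ from \eqref{eq:lusin}.
On the null model, set $e=M=0$.
This defines $e$ and $M$ on the whole state space, with $\|e\|_S^2+s^2\|M\|_S^2\lesssim K_s^S$.
By (F1), crossings almost surely avoid the exceptional sets in \eqref{eq:lusin}.

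Consider a free trajectory in model $S$ and fix $1\le l\le N$.
We erase loops in chronological order.
Set $\alpha_1=1$.
Given $\alpha_j$, let $\beta_j$ be the last index not exceeding $l$ whose crossing lies on the same hyperplane as crossing $\alpha_j$.
If $\beta_j<l$, continue with $\alpha_{j+1}=\beta_j+1$.
No hyperplane is used twice, so the procedure stops after at most $k$ rounds.
We have
\[
f(Y_{u_l})-f(Y_0)=\sum_j\big\{f(Y_{u_{\alpha_j}})-f(Y_{u_{\alpha_j-1}})\big\}+\sum_{j:\,\alpha_j<\beta_j}\big\{f(Y_{u_{\beta_j}})-f(Y_{u_{\alpha_j}})\big\}.
\]

In the second sum, the two endpoints of each loop belong to the same smaller model, and their distance is at most $\sqrt k\,(u_{\beta_j}-u_{\alpha_j})$.
The loops occupy disjoint time intervals and have at most $2k$ endpoints.
By \eqref{eq:lusin}, the absolute value of this sum is at most
\[
\Big\{2k\sum_{q=1}^Ne(Y_{u_q})^2\Big\}^{1/2}+2\sqrt k\,s\max_{1\le q\le N}M(Y_{u_q}).
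\]
Applying Cauchy--Schwarz to the first sum as well, we find
\[
\max_l\{f(Y_{u_l})-f(Y_0)\}^2\lesssim k\sum_{q=1}^N\Big[\{f(Y_{u_q})-f(Y_{u_{q-1}})\}^2+e(Y_{u_q})^2+s^2M(Y_{u_q})^2\Big].
\]
Integrating and using (F1) gives
\begin{equation}\label{eq:recursion}
\Omega_s^S\lesssim kR_s^S+\frac{ks}{w}\sum_{i\in S}K_s^{S-i}.
\end{equation}

If there is a crossing in $[0,t]$, with $t\le s$, we can compare both $f(Y_0)$ and $f(Y_t)$ with $f(Y_{u_1})$.
By stationarity and time reversal, each comparison costs at most $\Omega_s^S$.
Hence $G_s^S\le R_s^S+4\Omega_s^S$.
By Lemma~\ref{lem:free}, the right side of \eqref{eq:recursion} therefore bounds $K_s^S$ too, up to a constant.

Each model arises as $S-i$ in at most $d$ ways.
Summing over $S$ and applying Lemma~\ref{lem:pieces}, we obtain
\[
\sum_S\big(K_s^S+\Omega_s^S\big)\le C_1kG_s+C_1\frac{kds}{w}\sum_SK_s^S
\]
with a universal $C_1\ge1$.
Since $\sum_SK_s^S\le\pi(f^2)<\infty$, the choice $c_0=1/(2C_1)$ lets us absorb the last term.
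\end{proof}

\subsection{The multiscale expansion}

Let $r=\lfloor\log_2(b/a)\rfloor$ and $s_j=c_02^ja$ for $0\le j\le r$.
Then $r\lesssim J$ and $c_0b/2<s_r\le c_0b$.
Let $h_j^S\in\cC_S$ be a near-minimizer for $K^S_{s_j}$, and set $\Delta_j^S=h_j^S-h_{j+1}^S$ for $j<r$.
These functions are defined on all of $\R^S$, including the subspaces $\R^{S-i}$.

\begin{proposition}\label{prop:multiscale}
The following bounds hold:
\begin{align}
\sum_S\sum_{j\le r}\Big\{\frac1{s_j}\|f-h_j^S\|_S^2+s_j\|\nabla h_j^S\|_S^2\Big\}
+\sum_S\sum_{j<r}\|\Delta_j^S\|_S\|\nabla\Delta_j^S\|_S&\lesssim kJ\,\cE(f),\label{eq:bulk}\\
\frac1w\sum_S\sum_{i\in S}\|f-h_0^S\|_{S-i}^2&\lesssim k^2J\,\cE(f),\label{eq:face}\\
\var_\pi(f-\bar f)&\lesssim kJ\Lambda\ell\,\cE(f).\label{eq:within}
\end{align}
\end{proposition}

\begin{proof}
For $t\le b$, we have $\sum_js_j^{-2}\ind\{t\le s_j\}\lesssim(a^2+t^2)^{-1}$.
Thus \eqref{eq:form} gives $\sum_jG_{s_j}/s_j\lesssim J\cE(f)$, and Lemma~\ref{lem:loops} bounds the first sum in \eqref{eq:bulk}.
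The second sum is bounded by a multiple of the first, because
$2\|\Delta_j^S\|_S\|\nabla\Delta_j^S\|_S\le s_j^{-1}\|\Delta_j^S\|_S^2+s_j\|\nabla\Delta_j^S\|_S^2$.
By \eqref{eq:assumption}, each $\pi_S$ satisfies a Poincar\'e inequality with constant $\ell^2$.
Hence
\[
\|f-\bar f(S)\|_S^2\le2\|f-h_r^S\|_S^2+2\ell^2\|\nabla h_r^S\|_S^2,
\]
and \eqref{eq:within} follows from \eqref{eq:bulk}.

It remains to prove \eqref{eq:face}.
Start the free flow of $S$ at a point $x$ with $x_i=0$, and let $v_i$ be the initial sign of $p_i$.
With probability at least $e^{-1/2}/2>1/4$, we have $v_i\partial_iU(x)\le0$ and $|p_i|>1/2$.
Assumption \eqref{eq:assumption} implies $|\partial_i\partial_jU|\le L$, so on this event $v_i\partial_iU(Y_t)\le kLt$.
The quantity $v_ip_i$ then decreases by at most $kLs_0^2/2\le1/2$ up to time $s_0$.
It stays positive, and so the path does not return to $\{x_i=0\}$ by that time.
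By time reversal, the path has no crossing of this hyperplane in $[-s_0,0)$ with probability at least $1/4$, whatever the point $x$.

Now run the free flow in stationarity and let $\theta_i$ be its first positive crossing time of $\{x_i=0\}$.
The preceding bound and (F1) give
\[
\frac{s_0}{4w}\|f-h_0^S\|_{S-i}^2\le\E_S\big[(f-h_0^S)^2(Y_{\theta_i});\ \theta_i\le s_0\big]
\le3\big\{\Omega_{s_0}^S+\|f-h_0^S\|_S^2+s_0^2\|\nabla h_0^S\|_S^2\big\}.
\]
For the second inequality, we pass through $f(Y_0)$ and $h_0^S(Y_0)$, and use
\[
\{h_0^S(Y_{\theta_i})-h_0^S(Y_0)\}^2\le s_0\int_0^{s_0}\{\dot Y_t\cdot\nabla h_0^S(Y_t)\}^2\dd t .
\]
The integrand has $\E_S$-integral $\|\nabla h_0^S\|_S^2$, since the stationary velocities are independent signs.
Summing over the at most $k$ indices $i\in S$ and then over $S$, Lemma~\ref{lem:loops} bounds the left side of \eqref{eq:face} by a multiple of $k^2G_{s_0}/s_0\lesssim k^2J\cE(f)$.
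\end{proof}

\section{Proof of Theorem \ref{thm:universal}}\label{app:universal}

We may assume $t_*<\infty$.
We first extract an isoperimetric inequality from the competitor.
Given Lipschitz functions $g^S:\R^S\to[0,1]$ for $S\in\cM$, set $g(x)=g^{S(x)}(x)$ and
\[
V(g)=\sum_S\int|\nabla g^S|\dd\mu_S+\frac1w\sum_S\sum_{i\in S}\int|g^S-g^{S-i}|\dd\mu_{S-i}.
\]

\begin{lemma}\label{lem:iso}
Every such $g$ satisfies $\var_\pi(g)\le2\sqrt k\,t_*\,V(g)$.
\end{lemma}

\begin{proof}
Let $\eta(z)=\min\{1,|z|/\epsilon\}$, and let $x_R$ be the projection of $x$ onto $\R^R$.
The function
\[
g_\epsilon(x)=\sum_{R\in\cM}g^R(x_R)\prod_{i\in R}\eta(x_i)\prod_{i\notin R}\{1-\eta(x_i)\}
\]
is Lipschitz on $\R^d$, takes values in $[0,1]$, and converges to $g$ on the support of $\pi$ as $\epsilon\to0$.

Let $X'$ be a unit-speed sampler that decorrelates by time $t$.
At almost every time, the coordinates of $X'$ that vanish have zero derivative.
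Moreover, the restriction of $g_\epsilon$ to the current model is almost surely differentiable at the current position.
For a suitable lag $u\le t$, therefore,
\[
\var_\pi(g_\epsilon)\le\E\{g_\epsilon(X_u')-g_\epsilon(X_0')\}^2\le\E|g_\epsilon(X_u')-g_\epsilon(X_0')|
\le t\sum_S\sum_{i\in S}\int|\partial_ig_\epsilon|\dd\mu_S .
\]

In $\partial_ig_\epsilon$, the terms that differentiate some $g^R$ are bounded, and their sum converges $\mu_S$-almost everywhere to $\partial_ig^S$.
The other terms carry the factor $\epsilon^{-1}\ind\{|x_i|<\epsilon\}$.
In their integral, substitute $x_i=\epsilon z$ and use dominated convergence, which is justified by the Gaussian tails of $e^{-U}$.
This gives
\[
\limsup_{\epsilon\to0}\int|\partial_ig_\epsilon|\dd\mu_S\le\int|\partial_ig^S|\dd\mu_S+\frac2w\int|g^S-g^{S-i}|\dd\mu_{S-i}.
\]
The lemma follows from $\sum_{i\in S}|\partial_ig^S|\le\sqrt k\,|\nabla g^S|$ on letting $t$ decrease to $t_*$.
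\end{proof}

Next we replace a function of small Dirichlet form by one of small variation.
The device is soft thresholding of the details at each scale, as in wavelet shrinkage \citep{donoho1994}.
Let $\chi(z)=\min\{1,(3z-1)_+\}$, which rises from $0$ to $1$ on $[1/3,2/3]$.

\begin{lemma}\label{lem:rounding}
There is a universal $C_2\ge1$ such that, for every $f$ with values in $[0,1]$ and every $\delta\in(0,1/6]$,
\[
\pi(f=0)\,\pi(f=1)\le C_2\,\tau\Big\{\frac{k^2J^2\cE(f)}{\delta}+\frac{\delta}{b}\,\pi(0<f<1)\Big\}.
\]
\end{lemma}

\begin{proof}
Write $\Theta=k^2J^2\cE(f)$, $\beta=\pi(0<f<1)$ and $Q=\Theta/\delta+\delta\beta/b$.
Define
\[
\tilde h^S=h_r^S+\sum_{j<r}\soft_{\delta/r}(\Delta_j^S),\qquad g^S=\chi(\tilde h^S),
\]
where the sum is empty if $r=0$.
Then $|\tilde h^S-h_0^S|\le\delta$.
At every point of $\R^S$, including those that belong to smaller models,
\begin{equation}\label{eq:pointwise}
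|g^S-\chi(f)|\le6\delta\,\ind\{0<f<1\}+\frac6\delta\,(f-h_0^S)^2 .
\end{equation}
Indeed, if $0<f<1$, the left side is at most $3\delta+3|f-h_0^S|$.
If $f\in\{0,1\}$ and $|f-h_0^S|\le1/6$, then $|\tilde h^S-f|\le1/3$ and the left side vanishes.
In the remaining case, the right side is at least one.

By \eqref{eq:bulk}, we have $\sum_S\|f-h_0^S\|_S^2\lesssim b\Theta$.
Integrating \eqref{eq:pointwise} against $\mu_S$ thus gives $\pi(|g-\chi(f)|)\lesssim bQ$.
Integrating it against $\mu_{S-i}$, and using \eqref{eq:face} and $d/w\le1/b$, gives
\[
\frac1w\sum_S\sum_{i\in S}\int|g^S-g^{S-i}|\dd\mu_{S-i}
\le\frac1w\sum_S\sum_{i\in S}\int|g^S-\chi(f)|\dd\mu_{S-i}+\frac dw\,\pi(|g-\chi(f)|)\lesssim Q .
\]

For the gradient part of $V(g)$, let $A_S=\{1/3<\tilde h^S<2/3\}$.
On this set, either $0<f<1$ or $|f-h_0^S|>1/6$, so $\sum_S\mu_S(A_S)\lesssim\beta+b\Theta$.
Almost everywhere,
\[
\frac13|\nabla g^S|\le\ind_{A_S}|\nabla h_r^S|+\sum_{j<r}\ind\{|\Delta_j^S|>\delta/r\}\,|\nabla\Delta_j^S|
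\le\frac\delta b\ind_{A_S}+\frac b\delta|\nabla h_r^S|^2+\frac r\delta\sum_{j<r}|\Delta_j^S||\nabla\Delta_j^S| .
\]
By \eqref{eq:bulk} and $r\lesssim J$, the integrals of the right side sum to at most a multiple of $Q$.
Hence $V(g)\lesssim Q$.
Lemma~\ref{lem:iso} now yields
\[
\pi(f=0)\,\pi(f=1)\le\var_\pi\{\chi(f)\}\le2\var_\pi(g)+2\pi(|g-\chi(f)|)\lesssim(\sqrt k\,t_*+b)\,Q .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:universal} (quadratic bound)]
We use the dyadic truncation method of \citet{bakry1995}.
Let $F\in L^2(\pi)$ be nonnegative with $\pi(F=0)\ge1/2$.
For $l\in\mathbb Z$, set $f_l=\min\{1,(2^{-l}F-1)_+\}$ and $\alpha_l=\pi(F>2^l)$.
Since $\sum_l2^l|f_l(x)-f_l(y)|=|F(x)-F(y)|$, we have $\sum_l4^l\cE(f_l)\le\cE(F)$.

We also have $\pi(f_l=0)\ge1/2$, $\pi(f_l=1)\ge\alpha_{l+1}$ and $\pi(0<f_l<1)\le\alpha_l$.
Lemma~\ref{lem:rounding} with $\delta=b/(16C_2\tau)$ therefore gives
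\[
\alpha_{l+1}\le\frac{\alpha_l}{8}+32\,C_2^2\,\frac{k^2J^2\tau^2}{b}\,\cE(f_l).
\]
Multiply by $4^{l+1}$ and sum over $l$.
The sum $\sum_l4^l\alpha_l$ is finite and comparable to $\pi(F^2)$, so the first term on the right can be absorbed.
We obtain $\pi(F^2)\lesssim k^2J^2\tau^2\cE(F)/b$.
Applying this to the positive and negative parts of a function minus its median proves $\tH\lesssim k^2J^2\tau^2/b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:universal} (linear bound)]
Let $F\in L^2(\pi)$, and let $\lambda_0<\dots<\lambda_q$ be the values of $\bar F$, so that $q<|\cM|$.
For $1\le l\le q$, set
\[
\gamma_l=\lambda_l-\lambda_{l-1},\quad E_l=\{\bar F\ge\lambda_l\},\quad
f_l=\chi\Big(\frac{F-\lambda_{l-1}}{\gamma_l}\Big),\quad \epsilon_l=\pi(f_l\ne\ind_{E_l}).
\]
We have $\sum_l\gamma_l|f_l(x)-f_l(y)|\le3|F(x)-F(y)|$, and hence $\sum_l\gamma_l^2\cE(f_l)\le9\cE(F)$.
If $f_l(x)\ne\ind_{E_l}(x)$, the interval between $F(x)$ and $\bar F(S(x))$ covers at least a third of $[\lambda_{l-1},\lambda_l]$.
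Hence $\sum_l\gamma_l^2\epsilon_l\le9\var_\pi(F-\bar F)$.

Next, $\var_\pi(\ind_{E_l})\le\pi(f_l=0)\pi(f_l=1)+2\epsilon_l$ and $\pi(0<f_l<1)\le\epsilon_l$.
Lemma~\ref{lem:rounding} with $\delta=1/6$, followed by \eqref{eq:within}, gives
\[
\var_\pi(F-\bar F)+\sum_l\gamma_l^2\var_\pi(\ind_{E_l})\lesssim\tau\Big\{k^2J^2\cE(F)+\frac{\var_\pi(F-\bar F)}{b}\Big\}\lesssim\tau k^2J^2\Lambda^2\,\cE(F).
\]
Since $\bar F=\lambda_0+\sum_l\gamma_l\ind_{E_l}$, we have $\var_\pi(\bar F)\le|\cM|\sum_l\gamma_l^2\var_\pi(\ind_{E_l})$.
This proves $\tH\lesssim k^2J^2\tau\Lambda^2|\cM|$.
\end{proof}

\section{Proof of Theorem \ref{thm:gibbs}}\label{app:gibbs}

We need a trace inequality that holds however far the hyperplane lies from the mode.

\begin{lemma}\label{lem:trace}
If $i\in S$ and $h\in\cC_S$ has $\pi_S(h)=0$, then
\[
\frac{m(S-i)}{w}\,\pi_{S-i}(h)^2\le4B\,\|h\|_S\|\nabla h\|_S .
\]
\end{lemma}

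\begin{proof}
The density $\rho$ of $x_i$ under $\pi_S$ is log-concave by Pr\'ekopa's theorem, and $m(S)\rho(0)=m(S-i)/w$.
Log-concavity gives $\rho(0)\rho(t+u)\le\rho(t)\rho(u)$ when $t$ and $u$ have the same sign.
Thus $\rho(0)\int_t^\infty\rho\le\rho(t)$ for $t\ge0$, and similarly for the left tail.
By Fubini's theorem, every $C^1$ function $\phi$ satisfies
\begin{equation}\label{eq:hardy}
\rho(0)\int|\phi-\phi(0)|\,\rho\le\int|\phi'|\,\rho .
\end{equation}

Let $\psi(t)=\pi_{S,i}^t(h)$, and take norms in $L^2(\rho)$.
The function $\psi$ is bounded and has mean zero, and $\psi(0)=\pi_{S-i}(h)$.
Taking $\phi=\{\psi-\psi(0)\}^2$ in \eqref{eq:hardy} gives $\rho(0)\|\psi\|\le\rho(0)\|\psi-\psi(0)\|\le2\|\psi'\|$.
Taking $\phi=\psi^2$ then gives
\[
\rho(0)\psi(0)^2\le\rho(0)\|\psi\|^2+2\|\psi\|\|\psi'\|\le4\|\psi\|\|\psi'\| .
\]
Finally, $\|\psi\|^2\le\pi_S(h^2)$ by Jensen's inequality, and $\|\psi'\|^2\le B^2\pi_S(|\nabla h|^2)$ by \eqref{eq:B}.
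Multiplying by $m(S)$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gibbs}]
For $i\in S$, the multiscale expansion reads
\[
\bar f(S-i)-\bar f(S)=\pi_{S-i}(f-h_0^S)+\sum_{j<r}\pi_{S-i}(\Delta_j^S)+\pi_{S-i}\{h_r^S-\bar f(S)\}.
\]
The functions in the last two terms have mean zero under $\pi_S$.
We apply Lemma~\ref{lem:trace} to them, together with $\|h_r^S-\bar f(S)\|_S\le\ell\|\nabla h_r^S\|_S$.
This gives
\[
\frac{m(S-i)}{w}\{\bar f(S-i)-\bar f(S)\}^2\lesssim\frac1w\|f-h_0^S\|_{S-i}^2+Br\sum_{j<r}\|\Delta_j^S\|_S\|\nabla\Delta_j^S\|_S+B\ell\,\|\nabla h_r^S\|_S^2 .
\]
By Proposition~\ref{prop:multiscale}, the sum of the right side over $i\in S$ and $S$ is at most a multiple of $\Gamma\,\cE(f)$.
The Dirichlet form of the Gibbs sampler therefore satisfies
\[
\cE_{\mathrm G}(\bar f)=\frac1d\sum_S\sum_{i\in S}\frac{m(S)\,m(S-i)}{m(S)+m(S-i)}\{\bar f(S-i)-\bar f(S)\}^2\lesssim\Gamma\,\frac wd\,\cE(f).
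\]
Together with $\var_\pi(\bar f)\le\tG\,\cE_{\mathrm G}(\bar f)$ and \eqref{eq:within}, this proves the bound on $\tH$.

The Gibbs kernel is an average of orthogonal projections, so its spectrum is nonnegative.
It follows that $\cov_\pi(\bar f,\bar g)^2\le\sigma^2_{\mathrm G}(\bar f)\,\cE_{\mathrm G}(\bar g)$.
For any $g\in L^2(\pi)$, then,
\[
\cov_\pi(f,g)^2\le2\sigma^2_{\mathrm G}(\bar f)\,\cE_{\mathrm G}(\bar g)+2\var_\pi(f-\bar f)\var_\pi(g-\bar g).
\]
We bound $\cE_{\mathrm G}(\bar g)$ and $\var_\pi(g-\bar g)$ by multiples of $\cE(g)$ as above, and conclude with \eqref{eq:variational}.
\end{proof}

\section{Proof of Theorem \ref{thm:example}}\label{app:example}

Under $\pi$, the third coordinate is independent of the first two.
The models $\{1,2\}$, $\{1\}$, $\{2\}$ and $\emptyset$ for the first two coordinates have probabilities proportional to
\[
\frac1{\sqrt{2n+1}},\qquad\frac{e^{-(2n+1)/(2n+2)}}{\sqrt{n+1}},\qquad\frac{e^{-(2n+1)/(2n+2)}}{\sqrt{n+1}},\qquad e^{-2n-1}.
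\]
The first three probabilities are thus bounded away from zero.
Write $f_i=\ind\{x_i\ne0\}$.
Both lower bounds use the test function
\[
g(x)=\phi\big(\max\{x_1-1,\,1-x_2\}\big),\qquad\phi(z)=\min\{1,(2z-1/2)_+\}.
\]
On model $\{1\}$, we have $g=1$.
On model $\{2\}$, we have $g=0$ unless $x_2<3/4$, an event of vanishing probability.
Since $f_1-f_2$ has mean zero, $\cov_\pi(f_1-f_2,g)$ is bounded away from zero for large $n$.
Therefore
\begin{equation}\label{eq:cov}
\max_{i=1,2}|\cov_\pi(f_i,g)|\gtrsim1 .
\end{equation}

\begin{proof}[Proof of (i)]
We may take $\ell=1$ and $L=n+1$, so that $\Lambda=O(1)$ and $J=O(\log n)$.
By \eqref{eq:gaussianB} below, we may take $B=\sqrt2$.

For a function $h$ of the first two indicators, $\var(h)\le\sum_Sm(S)\{h(S)-h(\{1,2\})\}^2$.
We bound the term for $\emptyset$ by passing through $\{1\}$.
The model probabilities above then show that the sum is at most a constant times the Gibbs Dirichlet form.
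The third indicator is independent of the others, so $\tG=O(1)$.
Theorem~\ref{thm:gibbs} gives $\tH=O(\log^2n)$, and $\sigma^2_{\mathrm H}(f_i)\le2\tH$ by \eqref{eq:variational}.
\end{proof}

\begin{proof}[Proof of (ii)]
Equations \eqref{eq:dirichlet} and \eqref{eq:variational} apply to any travel time law.
Write $\bar T=\E T$.
Since $|g(X_t)-g(X_0)|\le2t$, we have $\cE(g)\le4\bar T$.
By \eqref{eq:cov}, there is a constant $c_1>0$ such that
\begin{equation}\label{eq:short}
\sigma^2_{\max}\ge c_1/\bar T-\bar T .
\end{equation}

The flow conserves $\frac n2(x_3-\zeta_n)^2+|p_3|$.
A nonzero third coordinate can reach zero only if this energy is at least $z^2/2$, where $z=\sqrt{\log n}$.
Given $x_3\ne0$, the energy is distributed as $\xi^2/2+|p_3|$ with $\xi$ standard normal, and
\[
\mathbb P\big(\xi^2/2+|p_3|\ge z^2/2\big)=\mathbb P(|\xi|\ge z)+\frac{2z}{\sqrt{2\pi}}\,e^{-z^2/2}\lesssim\sqrt{\frac{\log n}{n}} .
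\]
By time reversal, transitions in the opposite direction are equally likely.
Hence $\cE(f_3)\lesssim\sqrt{(\log n)/n}\,/\,\bar T$.
Since $\var_\pi(f_3)=1/4$, equation \eqref{eq:variational} gives a constant $c_2>0$ such that
\begin{equation}\label{eq:long}
\sigma^2_{\max}\ge c_2\,\bar T\sqrt{n/\log n}-\bar T .
\end{equation}
The claim follows from \eqref{eq:short} if $\bar T\le(n/\log n)^{-1/4}$, and from \eqref{eq:long} otherwise.
\end{proof}

\begin{proof}[Proof of (iii)]
We use a forward and backward martingale decomposition in the manner of \citet{lyons1988}.
Let $(X_t,V_t)$ now denote either Markovian sampler in stationarity.

Where $\partial_1g\ne0$, we have $x_1-1\ge1/4$ and $x_1+x_2\ge2$.
Where $\partial_2g\ne0$, we have $x_2-1\le-1/4$ and $x_1+x_2\le2$.
In either case,
\[
|\partial_iU|=|n(x_1+x_2-2)+x_i-1|\ge n|x_1+x_2-2|+1/4 .
\]
Set $\varphi_i=\partial_ig/\partial_iU$ where $x_i\ne0$ and $\partial_ig$ exists and is nonzero, and set $\varphi_i=0$ elsewhere.
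These functions are bounded.
Given any of the three non-null models of the first two coordinates, $x_1+x_2$ has a density bounded by $\sqrt n$.
Therefore
\[
I:=\frac12\sum_i\pi\big(\varphi_i^2|\partial_iU|\big)\lesssim\sqrt n\int_{-1}^1\frac{\mathrm dz}{n|z|+1/4}+\frac1n\lesssim\frac{\log n}{\sqrt n}.
\]

Define
\[
M_t^\pm=\sum_i\Big[\int_0^t\varphi_i(X_u)\{\pm V_{i,u}\partial_iU(X_u)\}_+\dd u-\sum_{\text{flips of }i\text{ at }u\le t}\varphi_i(X_u)\Big].
\]
By the chain rule, $M_t^+-M_t^-=g(X_t)-g(X_0)$.
The process $M^+$ is a martingale with $\E(M_t^+)^2=tI$.

The full state of either sampler, including the latent positions where present, is a Markov process.
Its stationary law is invariant under flipping the velocity of a nonzero coordinate.
The states just after the flips of $i$ thus have intensity $(-v_i\partial_iU)_+\ind\{x_i\ne0\}$ times the stationary law.
By the strong Markov property, $\E\{f(X_t)M_t^-\}=0$ for every bounded $f$.

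Let $f$ be bounded with $\pi(f)=0$.
For $u\le t$,
\[
\E\big[f(X_u)\{g(X_0)+M_t^+\}\big]=\E\big[f(X_u)\{g(X_0)+M_u^+\}\big]=\E\big[f(X_u)\{g(X_u)+M_u^-\}\big]=\cov_\pi(f,g).
\]
Integrating over $u$ and applying Cauchy--Schwarz gives
\[
t^2\cov_\pi(f,g)^2\le(1+tI)\,\var\int_0^tf(X_u)\dd u .
\]
Hence $\sigma^2(f)\ge\cov_\pi(f,g)^2/I$, and \eqref{eq:cov} completes the proof.
\end{proof}

\section{Bounding the constant $B$}\label{app:B}

Under \eqref{eq:assumption}, differentiation under the integral gives
\[
\frac{\mathrm d}{\mathrm dt}\pi_{S,i}^t(h)=\pi_{S,i}^t(\partial_ih)-\cov_{\pi_{S,i}^t}(h,\partial_iU).
\]
By the Poincar\'e inequality, the conditional variance of $h$ is at most $\ell^2\pi_{S,i}^t(|\nabla_{S-i}h|^2)$.
Let $H$ be the Hessian of $U$ on $\R^S$.
By the Brascamp--Lieb inequality \citep[Section~4.9]{bakry2014}, the conditional variance of $\partial_iU$ is at most the mean of $H_{i,S-i}H_{S-i,S-i}^{-1}H_{S-i,i}$.
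This quantity is at most $H_{ii}\le L$, because $H$ is positive definite.
Cauchy--Schwarz now shows that \eqref{eq:B} holds with $B=\sqrt{1+\kappa}$.

If $U$ is quadratic, let $\Sigma^S$ be the covariance matrix of $\pi_S$.
The laws $\pi_{S,i}^t$ are translates of one another and move with velocity $\Sigma^Se_i/\Sigma^S_{ii}$.
We may therefore take
\begin{equation}\label{eq:gaussianB}
B^2=\max_{i\in S\in\cM}\ \sum_{j\in S}\big(\Sigma_{ij}^S/\Sigma_{ii}^S\big)^2 .
\end{equation}

Finally, suppose that the Hessian is $\gamma R+\ell^{-2}I$, where $\gamma>0$ and $R$ is block diagonal with entries $\alpha^{|i-j|}$ in each block, $0\le\alpha<1$.
Every principal submatrix $R_S$ is the correlation matrix of a Gaussian Markov chain with successive correlations $\varrho_j\in[0,1)$.
Set $\varrho_0=\varrho_{|S|}=0$.
The inverse of $R_S$ is tridiagonal, with nonpositive off-diagonal entries and row sums
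\[
\frac1{1+\varrho_{j-1}}+\frac1{1+\varrho_j}-1\ge0 .
\]
With $N=(\gamma\ell^2R_S)^{-1}$, the matrix $(I+N)^{-1}$ therefore has nonnegative entries and row sums at most one.
Since $\Sigma^S=\ell^2\{I-(I+N)^{-1}\}$, it follows that $\sum_{j\ne i}|\Sigma^S_{ij}|\le\Sigma^S_{ii}$.
By \eqref{eq:gaussianB}, we may take $B=\sqrt2$ for all $\alpha$ and $\gamma$.

\end{document}
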